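# Multiclass Learning, Error Correlation, and the Cutoff Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long an error-correcting output code for $k$ classes must be when the errors of its hypotheses are not independent, but only have bounded correlation. Guruswami and Sahai [8] identified such correlation as the obstacle to using Shannon's theory in multiclass learning. We show that the obstacle remains even when the correlations of *every* order are at most those of independent errors of rate $p$. For $0.229\le p<1/2$, and hypotheses that may abstain, the optimal length is $(\log_2 k)/R_0+O(1)$, where $R_0=1-\log_2(1+2\sqrt{p(1-p)})$ is the *cutoff rate*. This is about twice the length that independent errors require. The lower bound holds for all codes and all decoders.

We also determine the worst-case error of every linear code to first order, and the effect of controlling correlations only up to order $t$. For hypotheses that never abstain we prove two weaker converses. The cutoff rate is the exact threshold of random linear codes, and it is asymptotically optimal among all codes when correlation is measured through weighted votes.

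## 1 Introduction

We study the reduction of multiclass learning to binary learning by error-correcting codes, due to Dietterich and Bakiri [4]. Each of $k$ classes receives a codeword of length $n$, one hypothesis is learned for each position, and the vector of predictions is decoded to a class. The cost of the reduction is $n$, so the basic question is how small $n$ can be when each hypothesis has error $p$.

Two extreme cases are understood. If the errors are independent, the problem is that of the binary symmetric channel, and $n\approx(\log_2 k)/(1-H(p))$ is necessary and sufficient [5, 17]. Bounds for output codes under independence appear in [14], and Kumoi et al. [13] treat Gaussian noise, including Gaussian noise with a given covariance. If nothing is assumed, a code of relative distance $1/2$ has error at most $4p$ [8] (see also [1]). This bound does not improve with $n$, and it says nothing for $p\ge1/4$.

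Learned hypotheses lie between these extremes. Their errors are dependent, and the dependence may vary with the code. Guruswami and Sahai [8] proposed to measure it by the probability that two hypotheses are wrong together. They bounded the final error in terms of this quantity, and remarked that higher moments can be used as well. This suggests a natural hope: if the joint errors of all orders are as rare as independent ones, then Shannon's theorem should come back. There is evidence for it. Such errors obey the Chernoff bounds [11, 15], and codes for $t$-wise independent errors approach Shannon's capacity when $t$ is large [9, 19]. The same assumption, under the name *local stochastic noise*, is a standard substitute for independence in fault-tolerant computation [7].

We show that the hope is false for hypotheses that may abstain, and we find the correct answer. Put $z=2\sqrt{p(1-p)}$. For $p\ge0.229$, the largest number of classes that $n$ hypotheses can separate with a fixed error below $1/2$ is
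$$\Theta\Big(\Big(\frac{2}{1+z}\Big)^n\Big).$$
The capacity is therefore the cutoff rate $R_0=1-\log_2(1+z)$. At $p=1/4$ this is $0.100$, against Shannon's $0.189$, and the ratio tends to $1/2$ as $p\to1/2$. The result covers every error rate at which the bound $4p$ is vacuous. It also gives a precise form to the intuition in [8] that boosting removes error correlation: the guarantee proved there for ADABOOST.ECC yields the same rate as the best use of bounded correlation.

That $R_0$ can be reached follows from the classical union bound. Our main contribution is the converse. The cutoff rate is known to limit a particular method, sequential decoding [2]. Here it limits every decoder, even one that knows the joint distribution of the errors. The proof draws a pair of classes from a distribution that decays with their Hamming distance, and lets the hypotheses abstain where the two codewords differ. Positive definiteness shows that the resulting errors have small correlation, whatever the code. The same kernel is classical in the study of expurgated exponents [12]. Related inequalities were proved for linear codes by Sullivan [20] and for lattices by Banaszczyk [3].

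One case is only partly settled. For hypotheses restricted to $\pm1$, we prove the converse for almost all linear codes. We prove it for all codes, up to a factor tending to $1$ as $p\to1/2$, under a weaker assumption on the errors. We do not know whether a specially designed code can beat $R_0$ for such hypotheses under the full assumption.

ORGANIZATION. Section 2 defines the model. Section 3 gives the code, proves the converse, and treats correlations of bounded order. Section 4 considers hypotheses that never abstain. Appendix A extends the main theorem to other noise laws, including erasures and Gaussian noise.

## 2 Basics of Output Codes and Error Correlation

Throughout, $\log$ is to base 2, $0<p<1/2$, and $q=1-p$.

**Definition 1** *A* code *of length $n$ for a set $Y$ of $k$ classes is a map $c:Y\to\{-1,1\}^n$. Given hypotheses $h_1,\dots,h_n$ with values in $[-1,1]$ and a random labeled example $(x,y)$, the* margin *of $h_i$ is $m_i=c_i(y)h_i(x)$, and its* error *is $\ell_i=(1-m_i)/2$. A* scenario *is a joint distribution of $y$ and $h=(h_1(x),\dots,h_n(x))$. A* decoder *is a possibly randomized rule that guesses $y$ from $h$.*

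The example may be drawn from a training set or from the underlying distribution. As in [16], the value $0$ is an abstention. A scenario is *binary* if every $h_i$ takes only the values $\pm1$. Put
$$L(\theta)=qe^{-\theta}+pe^{\theta}.$$
This is $\mathbf E\,e^{-\theta m}$ for a binary hypothesis with error probability $p$.

**Definition 2** *A scenario is* $p$-bounded *if*
$$\mathbf E\exp\Big(-\sum_i\theta_im_i\Big)\le\prod_iL(\theta_i)\qquad\text{for all }\theta_1,\dots,\theta_n\ge0.\tag{1}$$
*It is* $p$-bounded to order $t$ *if (1) holds whenever at most $t$ of the $\theta_i$ are nonzero.*

With $\lambda_i=e^{2\theta_i}-1$, inequality (1) reads
$$\mathbf E\prod_i(1+\lambda_i)^{\ell_i}\le\prod_i(1+p\lambda_i).\tag{2}$$
For binary hypotheses this is exactly the error correlation of [8], taken at all orders. The following observation is standard [11, 15].

**Lemma 1** *A binary scenario is $p$-bounded to order $t$ if and only if*
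$$\Delta_S:=\Pr[h_i\text{ is wrong for all }i\in S]\le p^{|S|}$$
*for every set $S$ of at most $t$ positions.*

**Proof:** The left side of (2) equals $\sum_S\Delta_S\prod_{i\in S}\lambda_i$, which gives one direction. For the other, take $\lambda_i=\lambda$ on $S$ and $\lambda_i=0$ elsewhere, and let $\lambda\to\infty$. □

The function $L$ attains its minimum at $\alpha=\frac12\ln(q/p)$. We write
$$z=L(\alpha)=2\sqrt{pq},\qquad R_0=R_0(p)=1-\log(1+z).$$
Let $p_*\approx0.2282$ be the unique root of $q(1-2p)^2=p$ in $(0,1/2)$. Rearranging and squaring shows that
$$p\ge p_*\iff\frac z{1+z}\le2p.\tag{3}$$

The *rate* of a code is $(\log k)/n$. The *capacity* of a family of scenarios is the supremum of the rates at which arbitrarily long codes, with suitable decoders, have worst-case error tending to $0$. The worst scenario may depend on the code.

**Linear codes:** Take $Y=\mathbb F_2^r$, choose $a_1,\dots,a_n\in\mathbb F_2^r$, and let $c_i(y)=(-1)^{a_i\cdot y}$. Such a code consists of $n$ columns of a Hadamard matrix. The codewords of $y$ and $y+u$ differ on the set $W(u)=\{i:a_i\cdot u=1\}$. We put
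$$B(c)=\sum_{u\ne0}z^{|W(u)|}.$$

Independent errors with means at most $p$ are $p$-bounded, by convexity [10]. For them, linear codes reach every rate below $1-H(p)$ [5], since the decoder can round each $h_i$ at random to $\pm1$. The loss we are about to prove is therefore impossible without dependence.

## 3 Using Codes with Correlated Errors

### 3.1 What a good code achieves

Figure 1 gives a code and two decoders. The columns are chosen by the kind of reweighting that ADABOOST.ECC [8] applies to pairs of examples and labels. Here it is applied to differences of codewords, before any learning takes place.

---

Given: $k$, $n$, $p$. Let $r=\lceil\log k\rceil$, and identify the classes with distinct elements of $\mathbb F_2^r$.

Initialize: $D_1(u)=1$ for every nonzero $u\in\mathbb F_2^r$.

For $i=1,\dots,n$:

- Choose $a_i$ with $\sum_{u:\,a_i\cdot u=1}D_i(u)\ge\frac12\sum_uD_i(u)$.
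- Let $c_i(y)=(-1)^{a_i\cdot y}$.
- Let $D_{i+1}(u)=zD_i(u)$ if $a_i\cdot u=1$, and $D_{i+1}(u)=D_i(u)$ otherwise.

To decode $h$, compute the scores $F(y)=\sum_ih_ic_i(y)$.

- *Closest-codeword decoder:* output a class maximizing $F$.
- *Randomized decoder:* output $y$ with probability proportional to $e^{\alpha F(y)}$.

Figure 1: The code and its decoders

---

A uniformly random $a_i$ captures half of the weight on average, so a suitable one exists. It can be found by exhaustive search in time polynomial in $k$. Each round multiplies the total weight by at most $(1+z)/2$, and hence
$$B(c)=\sum_uD_{n+1}(u)\le(2^r-1)\Big(\frac{1+z}2\Big)^n.\tag{4}$$

**Lemma 2** *Let $c$ be a linear code, possibly with some of its classes unused. In every $p$-bounded scenario, the closest-codeword decoder has error at most $B(c)$, and the randomized decoder has error at most $B(c)/2$.*

**Proof:** Let $y$ be the true class and put $M_u=\sum_{i\in W(u)}m_i$. Then $F(y)-F(y+u)=2M_u$. Taking $\theta_i=\alpha$ on $W(u)$ and $\theta_i=0$ elsewhere in (1) gives
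$$\mathbf E\,e^{-\alpha M_u}\le z^{|W(u)|}.$$
The first decoder errs only if $M_u\le0$ for some $u\neq0$, and $\Pr[M_u\le0]\le\mathbf E\,e^{-\alpha M_u}$. The second outputs $y+u$ with probability at most
$$\frac{e^{-2\alpha M_u}}{1+e^{-2\alpha M_u}}\le\frac12e^{-\alpha M_u}.$$
Summing over $u\ne0$ proves both bounds. □

Linearity matters here. Inequality (1) is not conditioned on the class, so the union bound pays once for every set on which two codewords differ. A linear code has fewer than $2^r$ such sets.

### 3.2 Confusing two classes

For independent errors the union bound is wasteful at rates above $R_0$, and Shannon's argument improves on it. We now show that under (1) no such improvement exists.

Fix an arbitrary code $c$ and a number $0<\zeta<1$. Let $W(y,y')$ be the set of positions where $c(y)$ and $c(y')$ differ. A *$\zeta$-pair* is a random pair of classes $(y,y')$ whose distribution has the form
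$$\nu(y,y')=v_yv_{y'}\,\zeta^{|W(y,y')|},\qquad v_y\ge0.$$
The two classes may coincide. We write $W$ for the random set $W(y,y')$. The next lemma is the heart of the paper: it bounds all correlations of $W$, uniformly over codes.

**Lemma 3** *For every $\zeta$-pair and all numbers $0\le f_i\le g_i$,*
$$\mathbf E\Big[\prod_{i\notin W}f_i\prod_{i\in W}g_i\Big]\le\prod_{i=1}^n\max\Big\{\frac{f_i+\zeta g_i}{1+\zeta},\ \zeta g_i\Big\}.$$

**Proof:** Replacing $f_i$ by $\max\{f_i,\zeta^2g_i\}$ can only increase the left side, and it leaves the right side unchanged. So we may assume
$$\zeta^2g_i\le f_i\le g_i.\tag{5}$$
The $i$th factor on the right is then $N_i=(f_i+\zeta g_i)/(1+\zeta)$. Consider the matrices
$$K=\begin{pmatrix}1&\zeta\\ \zeta&1\end{pmatrix},\qquad A_i=\begin{pmatrix}f_i&\zeta g_i\\ \zeta g_i&f_i\end{pmatrix}.$$
Both have the eigenvectors $(1,1)$ and $(1,-1)$. The eigenvalues of $K$ are $1\pm\zeta$, and those of $A_i$ are $f_i\pm\zeta g_i$. They satisfy
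$$f_i+\zeta g_i=N_i(1+\zeta),\qquad|f_i-\zeta g_i|\le N_i(1-\zeta).$$
Indeed, after multiplying by $1+\zeta$, the two signs in the last inequality reduce to the two inequalities in (5).

The matrices $A=A_1\otimes\cdots\otimes A_n$ and $K^{\otimes n}$ thus have a common orthogonal eigenbasis. Each eigenvalue of $A$ is at most $\prod_iN_i$ times the corresponding eigenvalue of $K^{\otimes n}$. Therefore
$$V^{T}AV\le\Big(\prod_iN_i\Big)V^{T}K^{\otimes n}V$$
for every vector $V$ indexed by $\{-1,1\}^n$. Take $V(s)=\sum_{y:\,c(y)=s}v_y$. Then $V^TAV$ is the expectation in the statement, and $V^TK^{\otimes n}V=\sum_{y,y'}\nu(y,y')=1$. □

Next we choose the weights so that the classes are equally likely and the two members of the pair are usually different. The choice is a symmetric case of Sinkhorn's scaling [18].

**Lemma 4** *Every code has a $\zeta$-pair in which $y$ is uniform and*
$$\Pr[y=y']\le\Big(k\Big(\frac{1+\zeta}2\Big)^n\Big)^{-1/2}.$$

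**Proof:** Let $G$ be the $k\times k$ matrix with entries $\zeta^{|W(y,y')|}$. On positive vectors $v$, consider
$$\tfrac12v^TGv-\tfrac1k\sum_y\ln v_y.$$
Since $v^TGv\ge\sum_yv_y^2$, this function tends to infinity at the boundary and at infinity, so it has a minimum. There the gradient vanishes, which gives $v_y(Gv)_y=1/k$ for all $y$. Thus $v$ defines a $\zeta$-pair with $y$ uniform, and $v_y^2\le1/k$.

The matrix $K^{\otimes n}$ is positive definite, and the all-ones vector is an eigenvector with eigenvalue $(1+\zeta)^n$. With $V$ as in Lemma 3,
$$1=V^TK^{\otimes n}V\ge\Big(\frac{1+\zeta}2\Big)^n\Big(\sum_yv_y\Big)^2.$$
The lemma follows, because $\Pr[y=y']=\sum_yv_y^2\le k^{-1/2}\sum_yv_y$. □

### 3.3 The optimal code length

**Theorem 1** *Let $p_*\le p<1/2$ and $\rho=k\big(\frac{1+z}2\big)^n$.*

*(a) The code and the randomized decoder of Figure 1 have error at most $\rho$ in every $p$-bounded scenario.*

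*(b) For every code with $k$ classes and length $n$, there is a $p$-bounded scenario in which every decoder has error at least $\frac12(1-\rho^{-1/2})$. In this scenario the classes are equally likely and the hypotheses take values in $\{-1,0,1\}$.*

*Consequently, the least length $n^*$ that guarantees error at most $\varepsilon\in(0,1/2)$ satisfies*
$$\frac{\log k-2\log\frac1{1-2\varepsilon}}{R_0}\ \le\ n^*\ \le\ \Big\lceil\frac{\log k+\log\frac1\varepsilon}{R_0}\Big\rceil,$$
*and the capacity of $p$-bounded scenarios is $R_0$.*

**Proof:** Part (a) follows from Lemma 2 and (4), since $2^r<2k$.

For (b), take the pair of Lemma 4 with $\zeta=z$. Let $y$ be the true class, and let
$$h=\tfrac12\big(c(y)+c(y')\big).$$
Both $h$ and the distribution of the pair are symmetric in $y$ and $y'$. Given an unordered pair of distinct classes, $h$ is fixed and each of the two is the true class with probability $1/2$. Every decoder therefore errs with probability at least
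$$\tfrac12\Pr[y\ne y']\ge\tfrac12(1-\rho^{-1/2}).$$

It remains to check (1). The margin is $0$ on $W$ and $1$ elsewhere. Lemma 3 with $f_i=e^{-\theta_i}$ and $g_i=1$ gives
$$\mathbf E\exp\Big(-\sum_i\theta_im_i\Big)\le\prod_i\max\Big\{\frac{e^{-\theta_i}+z}{1+z},\ z\Big\}.$$
We have $z\le L(\theta)$, since $z$ is the minimum of $L$. For the other term, put $s=e^\theta\ge1$. By (3),
$$s\cdot\frac{e^{-\theta}+z}{1+z}=1+\frac z{1+z}(s-1)\le1+2p(s-1)\le1+p(s^2-1)=sL(\theta).$$
This proves (b). The remaining statements follow from $\rho=k\,2^{-nR_0}$. □

It is worth comparing this with boosting. If all weak hypotheses have error $p$, Theorem 2 of [8] bounds the training error of ADABOOST.ECC after $n$ rounds by $(k-1)\prod_t(U_tz+1-U_t)$. Here $U_t$ is the weight cut by the $t$th coloring, and $U_t\ge1/2$ can always be arranged. At $U_t=1/2$ the bound is $(k-1)\big(\frac{1+z}2\big)^n$. So this guarantee supports the same number of classes, up to a constant factor, as the best use of hypotheses with bounded correlation. Theorem 1 is not a lower bound on boosting itself, which has more control over its hypotheses than (1) expresses.

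For linear codes the argument determines the error code by code. The errors can also be made independent of the class, so that (1) holds for each class separately.

**Theorem 2** *Let $p_*\le p<1/2$, and let $c$ be a linear code. The least worst-case error $\varepsilon^*(c)$ of a decoder over $p$-bounded scenarios satisfies*
$$\frac{B(c)}{2(1+B(c))}\le\varepsilon^*(c)\le\frac{B(c)}2.$$
*The lower bound holds even if the margins are required to be independent of the class.*

**Proof:** The upper bound is Lemma 2. For the lower bound, let $y$ be uniform. Independently choose $u\in\mathbb F_2^r$ with probability $z^{|W(u)|}/(1+B(c))$, and put $y'=y+u$. This is a $z$-pair with constant weights, and $\Pr[y\ne y']=B(c)/(1+B(c))$. Proceed as in Theorem 1(b). The margins depend only on $u$. □

The restriction on $p$ in Theorem 1 cannot be relaxed.

**Lemma 5** *If $p<p_*$, the capacity of $p$-bounded scenarios is strictly greater than $R_0$.*

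**Proof:** Put $\delta=z/(1+z)$. By (3), there is $p_1>p$ with $2p_1<\delta$. Inequality (1), with all $\theta_i$ equal to a small constant, shows that $\sum_i\ell_i\le p_1n$ except with probability $2^{-\Omega(n)}$. When this holds, $M_u\le0$ implies $|W(u)|\le2p_1n$. The closest-codeword decoder of a linear code therefore has error at most
$$2^{-\Omega(n)}+\sum_{u\ne0:\ |W(u)|\le2p_1n}z^{|W(u)|}.$$
For uniformly random $a_1,\dots,a_n$, the expectation of the sum is at most
$$2^{r-nR_0}\Pr[\mathrm{Bin}(n,\delta)\le2p_1n].$$
The last probability is $2^{-\Omega(n)}$, so $r/n$ may exceed $R_0$ by a constant. □

### 3.4 Correlations of bounded order

The bound in [8] uses only pairs of hypotheses. We now measure what each further order is worth. Let $R_t(p,\varepsilon)$ be the supremum of the rates at which arbitrarily long codes have error at most $\varepsilon$ in all scenarios that are $p$-bounded to order $t$. Set $R_0(1/2)=0$.

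**Theorem 3** *For $p_*\le p<1/2$, $t\ge2$ and $0<\varepsilon<1/2$,*
$$R_0(p)-\frac{\log(16t/\varepsilon)}t\ \le\ R_t(p,\varepsilon)\ \le\ R_0\Big(\min\Big\{\frac12,\ p\,(2\varepsilon)^{-1/t}\Big\}\Big).$$

**Proof:** For the lower bound we may assume that the left side is positive. We use concatenation [6]. Let $r=\lfloor tR_0-\log(2t/\varepsilon)\rfloor$, so that $3\le r\le t$. By (4), there is a linear code of length $t$ with $2^r$ words and $B\le\varepsilon/(2t)$.

Consider words of length $N$ over the alphabet $\mathbb F_2^r$. At most $2^N2^{rN/t}\le4^N$ words lie within distance $N/t$ of a given one. A greedy choice thus gives $2^{(r-2)N}$ words at pairwise distances greater than $N/t$. Encode each of their symbols by the linear code. The resulting rate is $(r-2)/t$, which is at least the claimed bound.

Decode each block to its closest codeword, and then output the nearest outer word. Lemma 2, applied to one block, involves only $t$ hypotheses. So each block is wrong with probability at most $B$. A final error requires at least $N/(2t)$ wrong blocks, and by Markov's inequality this has probability at most $2tB\le\varepsilon$.

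For the upper bound, choose $p<p'<\min\{1/2,\ p(2\varepsilon)^{-1/t}\}$, and put $\eta=(p/p')^t>2\varepsilon$. With probability $\eta$, use the scenario of Theorem 1(b) for $p'$. Otherwise let $y$ be uniform and $h=c(y)$. If at most $t$ of the $\lambda_i$ are nonzero, the left side of (2) is at most
$$1+\eta\Big(\prod_i(1+p'\lambda_i)-1\Big)\le\prod_i(1+p\lambda_i),$$
as one sees by comparing monomials. The mixture is therefore $p$-bounded to order $t$. At any fixed rate above $R_0(p')$, every decoder has error at least $\eta/2-o(1)$, which exceeds $\varepsilon$ for large $n$. Letting $p'$ increase to its upper limit completes the proof. □

For fixed $p$ and $\varepsilon$, the rate therefore approaches $R_0$ with a gap between $\Omega(1/t)$ and $O((\log t)/t)$.

## 4 Hypotheses That Never Abstain

The guarantees of Section 3 apply in particular to binary hypotheses, but the counterexample uses abstentions. In this section we replace them by random answers in two ways.

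### 4.1 Correlation measured by weighted votes

The usual reason to want uncorrelated errors is that they make weighted votes reliable. We can take this consequence as the assumption.

**Definition 3** *A binary scenario is* $p$-reliable *if each hypothesis is wrong with probability at most $p$, and*
$$\Pr\Big[\sum_i\theta_im_i\le\tau\Big]\le e^\tau\prod_iL(\theta_i)\qquad\text{for all }\theta_1,\dots,\theta_n\ge0\text{ and }\tau\ge0.\tag{6}$$

Thus every weighted vote obeys the Chernoff bound for being wrong, and for being right by a small margin. By Markov's inequality, every binary $p$-bounded scenario is $p$-reliable. The only thing given up is negative $\tau$. If (6) held for those values too, then taking $\theta_i=s$ on $S$, $\tau=-s|S|$ and $s\to\infty$ would recover $\Delta_S\le p^{|S|}$.

**Theorem 4** *Let $p=\frac12-\gamma$ with $0<\gamma\le\frac16$, and let $\zeta=1-\frac{2\gamma^2}{1-20\gamma^2}$.*

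*(a) The code and the closest-codeword decoder of Figure 1 have error at most $2k\big(\frac{1+z}2\big)^n$ in every $p$-reliable scenario.*

*(b) For every code there is a $p$-reliable scenario, with equally likely classes, in which every decoder has error at least*
$$\frac12-\frac12\Big(k\Big(\frac{1+\zeta}2\Big)^n\Big)^{-1/2}.$$

*The capacity of $p$-reliable scenarios is therefore $(1+O(\gamma^2))R_0=\big(\frac12+O(\gamma^2)\big)(1-H(p))$.*

**Proof:** Inequality (6) with $\tau=0$ gives $\Pr[M_u\le0]\le z^{|W(u)|}$. Part (a) follows as in Lemma 2.

For (b), take the $\zeta$-pair of Lemma 4, with $y$ as the true class. Let $h_i=c_i(y)$ outside $W$, and let the $h_i$ on $W$ be independent fair signs. The distribution of $h$ is symmetric in $y$ and $y'$, so the bound on the error follows as before.

Apply Lemma 3 with $g_i=\zeta^{-2}$ for one index $i$, and with every other $f_j$ and $g_j$ equal to $1$. It gives $1+(\zeta^{-2}-1)\Pr[i\in W]\le\zeta^{-1}$, that is, $\Pr[i\in W]\le\zeta/(1+\zeta)$. So each hypothesis is wrong with probability less than $1/4\le p$.

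To prove (6), put $\beta=4\gamma<1$. For $\tau\ge0$, Markov's inequality and Lemma 3 give
$$\Pr\Big[\sum_i\theta_im_i\le\tau\Big]\le e^{\beta\tau}\,\mathbf E\Big[\prod_{i\notin W}e^{-\beta\theta_i}\prod_{i\in W}\cosh\beta\theta_i\Big]\le e^\tau\prod_i\max\{P(\theta_i),Q(\theta_i)\},$$
where
$$P(\theta)=\cosh\beta\theta-\frac{\sinh\beta\theta}{1+\zeta},\qquad Q(\theta)=\zeta\cosh\beta\theta.$$
It suffices to bound both by $L(\theta)=\cosh\theta-2\gamma\sinh\theta$ for $\theta\ge0$.

**Claim 1** $P(\theta)\le L(\theta)$.

**Proof:** The function $\phi(s)=\cosh s-\frac12\sinh s$ is convex and $\phi(0)=1$. Hence
$$P(\theta)\le\phi(\beta\theta)\le1-\beta+\beta\phi(\theta)\le\cosh\theta-\tfrac\beta2\sinh\theta=L(\theta).$$
□ (*Claim 1*)

**Claim 2** $Q(\theta)\le L(\theta)$.

**Proof:** Since $\gamma\le1/6$, we have $1-\zeta\le8\gamma^2$. Therefore
$$(1-\zeta\beta^2)^2-\zeta^2(1-\beta^2)^2=(1-\zeta)(1+\zeta-2\zeta\beta^2)\ge(1-\zeta)(2-40\gamma^2)=4\gamma^2.$$
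For $a\ge b\ge0$ we have $a\cosh\theta-b\sinh\theta\ge\sqrt{a^2-b^2}$. Taking $a=1-\zeta\beta^2$ and $b=2\gamma$ gives
$$L(\theta)\ge\zeta(1-\beta^2)+\zeta\beta^2\cosh\theta.$$
The right side is at least $\zeta\cosh\beta\theta$, by comparison of power series. □ (*Claim 2*)

The capacity thus lies between $1-\log(1+z)$ and $1-\log(1+\zeta)$. Both are $\gamma^2\log e+O(\gamma^4)$, while $1-H(p)=2\gamma^2\log e+O(\gamma^4)$. □ (*Theorem 4*)

### 4.2 Random linear codes

We return to the full assumption, $\Delta_S\le p^{|S|}$ for all $S$. Under independent errors, almost all linear codes reach Shannon's capacity. Under this assumption, almost all of them stop at the cutoff rate.

**Theorem 5** *Fix $1/4\le p<1/2$ and $0<R<1$. Let $r=\lceil Rn\rceil$, and choose $a_1,\dots,a_n\in\mathbb F_2^r$ independently and uniformly. With probability $1-o(1)$, the resulting linear code has the following properties.*

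*(a) If $R<R_0$, its closest-codeword decoder has error $2^{-\Omega(n)}$ in every $p$-bounded scenario.*

*(b) If $R>R_0$, there is a binary scenario in which every decoder has error at least $1/2$, although $\Delta_S\le p^{|S|}$ for all $S$ and the errors are independent of the class.*

**Proof:** For $u\neq0$ the set $W(u)$ is uniformly random, and linearly independent vectors give independent sets. Thus $\mathbf E\,B(c)\le2^{r-nR_0}$, and (a) follows from Lemma 2 and Markov's inequality.

For (b), put $\delta=z/(1+z)<1/2$ and $d=2\lfloor\delta n/2\rfloor$. Let $U=\{u\ne0:|W(u)|=d\}$, and let $\mu=\mathbf E|U|$. Since $\binom ndz^d=(1+z)^n2^{-o(n)}$, there is a constant $\kappa>0$ such that, for large $n$,
$$\mu\ge\mu z^d\ge2^{\kappa n}.\tag{7}$$
Let $N_S$ be the number of $u\in U$ with $S\subseteq W(u)$. Then $\mathbf EN_S\le\delta^{|S|}\mu$.

**Claim 3** *With probability $1-o(1)$, the set $U$ is nonempty and*

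*(i) $N_S/|U|\le2^{-|S|}$ whenever $|S|\le n^{2/3}$;*

*(ii) $N_S/|U|\le2^{O(\sqrt n)}\max\{\delta^{|S|},1/\mu\}$ for all $S$.*

**Proof:** Distinct nonzero vectors over $\mathbb F_2$ are linearly independent in pairs, so $\mathrm{Var}\,N_S\le\mu$. By Chebyshev's inequality and (7), $|N_S-\mathbf EN_S|\le2^{-\kappa n/4}\mu$ except with probability $2^{-\kappa n/2}$. We take a union bound over the $2^{o(n)}$ sets of size at most $n^{2/3}$. The empty set gives $|U|=(1+o(1))\mu$. The others give $N_S/|U|\le(1+o(1))\delta^{|S|}$, uniformly in $S$. Since $\delta<1/2$, this proves (i).

For (ii) we use the linear-independence argument of Zyablov and Pinsker [21]. Let $j=\lceil\sqrt n\rceil$, and expand $N_S^j$ as a sum over $j$-tuples of vectors. Classify each tuple by the positions of a maximal independent subtuple. There are at most $2^j$ choices of positions. For each choice, the independent vectors contribute at most $\max\{1,\mathbf EN_S\}^j$ to the expectation. The other vectors lie in their span, and so can be chosen in at most $2^{j^2}$ ways. Hence
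$$\mathbf EN_S^j\le2^{j+j^2}\max\{1,\mathbf EN_S\}^j.$$
By Markov's inequality, $N_S\le2^{1+j+2n/j}\max\{1,\mathbf EN_S\}$ except with probability $2^{-2n}$. A union bound over all $S$ proves (ii). □ (*Claim 3*)

Fix a code satisfying Claim 3. Choose $y\in\mathbb F_2^r$ and $u\in U$ independently and uniformly, and then a uniform subset $E\subseteq W(u)$ of size $d/2$. Let $h$ be $c(y)$ with the positions in $E$ negated. The error set $E$ is independent of $y$. The map
$$(y,u,E)\mapsto(y+u,\ u,\ W(u)\setminus E)$$
is an involution that preserves the distribution and the vector $h$, and it changes the class. So every decoder has error at least $1/2$.

Let $|S|=s$. Then $\Delta_S=(N_S/|U|)\,\pi_s$, where $\pi_s$ is the probability that a random half of a $d$-set contains $s$ given elements (and $\pi_s=0$ for $s>d/2$). Clearly $\pi_s\le2^{-s}$. A random half is also a $p$-biased random subset conditioned to have size $d/2$, so
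$$\pi_s\le\frac{p^s}{\binom d{d/2}(pq)^{d/2}}\le(d+1)z^{-d}p^s.$$
If $s\le n^{2/3}$, then (i) gives $\Delta_S\le4^{-s}\le p^s$. If $s>n^{2/3}$, then (ii) and (7) give
$$\Delta_S\le2^{O(\sqrt n)}\max\big\{(\delta/2)^s,\ (d+1)2^{-\kappa n}p^s\big\}.$$
Since $\delta/2<1/4\le p$, this is at most $p^s$ for large $n$. □ (*Theorem 5*)

For $p\ge p_*$, the capacity of binary $p$-bounded scenarios over all codes lies between $R_0$ and $1-H(p)$. Theorems 4 and 5 point to the lower end, but they do not prove it, and we leave this question open. We have also not determined the capacity for $p<p_*$, or the capacity of nonlinear codes when (1) is required for each class separately.

## A Other Noise Laws

Definition 2 compares the margins with independent signs. Any other reference law can be used. Let $M$ be a real random variable with finite positive mean. Put $L_M(\theta)=\mathbf E\,e^{-\theta M}$, and suppose that $Z=\inf_{\theta\ge0}L_M(\theta)$ lies in $(0,1)$. We now allow the hypotheses to take arbitrary real values, and we call a scenario *$M$-bounded* if (1) holds with $L_M$ in place of $L$. For Gaussian $M$ with mean $\mu$ and variance $\sigma^2$, this is a one-sided sub-Gaussian condition on the margins, and $Z=e^{-\mu^2/2\sigma^2}$.

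**Theorem 6** *The capacity of $M$-bounded scenarios is $1-\log(1+Z)$. The same formula holds, for every $Z\in(0,1)$, for hypotheses whose margins lie in $\{0,1\}$ and satisfy*
$$\Pr[h_i\text{ abstains for all }i\in S]\le Z^{|S|}\quad\text{for all }S.$$

**Proof:** In both cases $\Pr[\sum_{i\in S}m_i\le0]\le Z^{|S|}$ for every $S$. So the code of Figure 1, built with $Z$ in place of $z$, has closest-codeword error at most $2k\big(\frac{1+Z}2\big)^n$.

For the converse, take the $Z$-pair of Lemma 4 and let $h=\frac b2(c(y)+c(y'))$, where $b>0$. At any rate above $1-\log(1+Z)$, every decoder has error at least $1/2-o(1)$. It remains to choose $b$ so that the scenario is admissible.

For the second statement take $b=1$. Lemma 3, with $f_i=0$ on $S$ and every other $f_j$ and $g_j$ equal to $1$, gives $\Pr[S\subseteq W]\le Z^{|S|}$.

For the first, put $\theta_0=(1-Z)/\mathbf EM$ and $b=(2/\theta_0)\ln(1/Z)$. By Lemma 3, and because $Z\le L_M(\theta)$, it suffices to show that
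$$\psi(\theta):=\frac{e^{-b\theta}+Z}{1+Z}\le L_M(\theta)\qquad\text{for all }\theta\ge0.$$
The function $\psi$ is convex and decreasing, with $\psi(0)=1$ and $\psi(\theta_0)=Z$. For $\theta\ge\theta_0$ we have $\psi(\theta)\le Z\le L_M(\theta)$. For $\theta\le\theta_0$, convexity gives
$$\psi(\theta)\le1-(1-Z)\theta/\theta_0=1-\theta\,\mathbf EM\le L_M(\theta).$$
This proves the theorem. □

The second statement concerns local stochastic erasures. Their capacity $1-\log(1+Z)$ is strictly smaller than the capacity $1-Z$ of independent erasures, for every $0<Z<1$.
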